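# The Limit of Routing Robustness for Chained Recall in Deep Mixture-of-Experts Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust training reduces the loss that a Mixture-of-Experts (MoE) model suffers when tokens reach the wrong experts. We determine how far any training method can take this robustness on *chained recall*: $h$ lookups in $h$ large random tables, where each key appears only after the previous lookup is answered. The network has $D$ equal-size layers per lookup, no weight sharing across layers, and a hidden state much smaller than a table. Its experts hold $S$ times as many bits as the tables. Each layer is misrouted independently with probability $\varepsilon$. Suppose that routing is sufficiently sparse, non-expert parameters are negligible, $S,D\to\infty$, and $S=o(h)$. We prove that the optimal failure probability is $h\,e^{-(\kappa(\varepsilon)+o(1))SD}$ whenever it is at most $1/2$, where
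$$\kappa(\varepsilon)=4\max_{0\le q\le1-\varepsilon}q\,\mathrm{KL}(q\,\|\,1-\varepsilon).$$
In the same regime, the largest number of adversarially misrouted layers that a network can survive is $(1+o(1))SD$, although it has $Dh$ layers. The impossibility results cover arbitrary expert functions, encodings, and adaptive schedules. A sliding erasure code attains both constants.

## 1 Introduction

Sparse MoE layers let a language model store much more than it reads for any one token [1]. The model then depends on its routers, since a fact held by one expert is of no use when another is executed.

Teng, Li, and Wen [2] address this problem through training. Their objective, DRMoET, upweights experts with high attributed loss and leaves the architecture unchanged. When the top-ranked experts are replaced by lower-ranked ones, it reduces the excess loss by 4.3%. This raises a question that experiments cannot settle: with depth and parameter count fixed, how much robustness could a better objective obtain?

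Depth makes the question difficult. An isolated fact can be spread over many layers, so that losing a few does no harm. In a multi-step computation, however, a routing error also causes delay. The token reaches later layers with an earlier step unfinished, and those layers may not store what it needs. Biran et al. [3] report a related failure in multi-hop question answering.

In this work, we answer the question for a chained recall task. The answer depends on the product of two resources: the storage redundancy $S$ and the number $D$ of layers per step. In the sparse, large-table regime of Theorem 4.1, completing $h$ steps with failure probability $\delta\le1/2$ requires, and is possible with,
$$SD=(1+o(1))\,\frac{\log(h/\delta)}{\kappa(\varepsilon)}.$$
The lower bound holds for all parameter settings at once. It therefore covers DRMoET and every other training objective on this task.

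The main obstacle is that a network may mix tables in its weights, fall behind, and catch up later. We handle this with a *wall*, a sequence of blocked lookups that advances at half the speed the token needs. Every successful run must cross every such wall. An entropy inequality shows that some wall can be built from few routing errors, and the resulting constant matches our construction.

## 2 Related work

We first review work on misrouting and then the coding results that we build on.

**Routing robustness in MoE.** Besides the probe in [2], Gu et al. [4] permute expert indices at random in each layer, and a recent study finds no evidence that trained models repair routing errors [5]. Sun et al. [6] analyze feature noise, including noise that changes the route, for linear estimators. Jelassi et al. [7] compare memorization and reasoning in MoE models without routing errors. To our knowledge, no earlier work gives an optimal tradeoff between depth, storage, and misrouting.

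**Fault tolerance.** Noisy circuits can be made reliable at a logarithmic cost in size [8], and this cost is sometimes necessary [9]. Interactive protocols need only constant overhead [10], but each party keeps its input throughout. A token cannot return to the parameters of a layer that it has passed.

**Streaming and multilevel codes.** The closest earlier problem is streaming erasure coding [11, 12], where messages have prescribed arrival times and deadlines. Our construction uses overlapping windows as in Leong and Ho [12]. We analyze it with Kingman's martingale bound [13]; Sahai [14] also obtains delay exponents from queues. In our problem the network chooses its own schedule, and a layer can serve only the current lookup. Our single-block estimate adapts the use of Han's inequality [15] in multilevel diversity coding [16], together with a form of cell sampling [17]. The wall argument and the resulting exponent are the contributions of this paper.

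## 3 Preliminaries

This section defines the task, the networks, and the misrouting models. Logarithms are natural.

### 3.1 Chained Recall

Let $F=(f_1,\dots,f_h)$ be independent uniformly random tables $f_j:[N]\to\{0,1\}^v$. Each has $U=Nv$ bits. A query consists of independent uniform keys $y_1,\dots,y_h\in[N]$.

Every layer sees the current pair $(j,y_j)$, initially $(1,y_1)$, and may output one guess. If the guess equals $f_j(y_j)$, then *hop* $j$ ends and the next layer sees $(j+1,y_{j+1})$. Wrong guesses have no effect. The run succeeds if all $h$ hops end. This models a computation in which each recalled fact tells the model where to find the next key in its context.

### 3.2 MoE Architectures

There are $L=Dh$ layers, where $D$ is a positive integer. Each layer has $E$ experts of at most $SU/(DE)$ bits each. The total expert budget is therefore $S$ times the size of $F$. Each layer also has at most $S_0U/D$ *non-expert* bits, which account for its router, attention weights, and always-active experts.

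Layers communicate through a state of $w$ bits, with a fixed initial value. From the state, the current pair, and the non-expert bits, the router lists $m$ distinct plausible experts, where $k\le m\le E$. A correctly routed layer executes the first $k$.

The new state and the guess are arbitrary functions of the router's inputs and of the identities and bits of the executed experts. This includes the usual gate-weighted sum at finite precision. These functions form the *architecture*, which is fixed before $F$ is drawn. Training may set the parameter bits to any function of $F$.

### 3.3 Misrouting

A misrouted layer executes a $k$-subset of its list that the router does not control.

- In the **random model**, each layer is misrouted independently with probability $\varepsilon\in(0,1)$, and the subset is uniform.
- In the **adversarial model**, an adversary chooses the layers, the subsets, and the keys.

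The probe in [2] substitutes fixed ranks. A network could anticipate such a probe by storing everything twice, so we make the substitute unpredictable.

### 3.4 Standing Assumptions

**(A1) Large tables.** We let $N,v\to\infty$ with $2v\le w=o(Nv)$ and all other parameters fixed. Any further limit is taken afterwards.

**(A2) Separate layers.** Layers have the equal budgets above and share no parameters, and $S\ge1$.

**(A3) Sparsity.** We have
$$\lambda\triangleq 2S_0+\frac{5S\,(k+\log(2Dm))}{m}\le\frac12 .$$

The quantity $\lambda$ bounds the fraction of a table that can leak through $2D$ misrouted layers. We write $\delta^\star$ for the lower limit, under (A1), of the smallest failure probability in the random model. The minimum is over architectures and training methods, and the probability is over tables, keys, and routing.

## 4 Method

### 4.1 Sliding Coded Experts

Choose a pace $P$, a threshold $d$, and an overlap $r$, all positive integers, with
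$$r/d<S/D,\qquad (h-1+r)P\le L. \tag{1}$$
Regard each value $f_j(y)$ as a polynomial of degree less than $d$ over the field with $2^{\lceil v/d\rceil}$ elements. Its *share* for layer $l$ is its evaluation at the $l$-th field element. This is a Reed–Solomon code, so any $d$ shares determine the value.

> **Algorithm 1: Sliding coded experts**
>
> **Storage.** For every $j$, $y$, and $l$ with $(j-1)P<l\le(j-1+r)P$, store the layer-$l$ share of $f_j(y)$ in expert $y\bmod E$ of layer $l$.
>
> **Forward pass** at a layer with current pair $(j,y)$:
> 1. Rank the experts cyclically, starting from $y\bmod E$.
> 2. If that expert is executed and holds a share of $f_j(y)$, add the share to the state.
> 3. If the state holds $d$ shares, interpolate, output the value, and clear the state.

A layer holds shares of at most $r$ tables, so an expert needs at most $r\lceil N/E\rceil\lceil v/d\rceil$ bits. By (1), this fits the budget for large tables. The state needs $v+O(1)$ bits, and no non-expert parameters are used.

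### 4.2 Reliability Guarantees

Define
$$K(q)=q\log\frac{q}{1-\varepsilon}+(1-q)\log\frac{1-q}{\varepsilon},\qquad \kappa=\kappa(\varepsilon)=4\max_{0\le q\le1-\varepsilon}qK(q).$$
For example, $\kappa(0.1)\approx1.25$ and $\kappa(0.01)\approx3.35$. As $\varepsilon\to0$, we have $\kappa=\log(1/\varepsilon)+O(1)$.

**Theorem 4.1 (Random misrouting).** *Fix $\varepsilon\in(0,1)$ and assume (A1)–(A3). Along any sequence of configurations with $S,D\to\infty$, $S/h\to0$, and $\lambda\to0$,*
$$1-\exp\!\left(-h\,e^{-(\kappa+o(1))SD}\right)\;\le\;\delta^\star\;\le\;h\,e^{-(\kappa-o(1))SD}.$$
*Algorithm 1 attains the upper bound.*

The threshold is sharp in this regime. For fixed $\gamma>0$, the optimal failure probability tends to $0$ if $\log h\le(\kappa-\gamma)SD$, and to $1$ if $\log h\ge(\kappa+\gamma)SD$. Theorem A.6 gives an explicit lower bound for finite $S$, $D$, and $h$.

**Theorem 4.2 (Adversarial misrouting).** *Assume (A1)–(A3), and let $P=\lfloor L/(h+S)\rfloor$.*

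1. *For every architecture, with probability $1-o(1)$ over $F$, every parameter setting fails on some query under some misrouting of at most $SD/(1-\lambda)$ layers.*
2. *If $SP>D$, then Algorithm 1, with suitable $d$ and $r$, succeeds for all tables and queries under every misrouting of at most $SP^2/D-2P$ layers.*

*In the regime of Theorem 4.1, both quantities are $(1+o(1))SD$.*

Both theorems are proved in Appendix A.

## 5 Routing Robustness Analysis

We now change one ingredient at a time to see what produces the product $SD$.

**Coding and overlap.** Suppose that values are stored only as verbatim copies in experts. Some value then has at most $S$ copies, and misrouting at most $S$ layers hides all of them. Suppose instead that each table is coded but confined to its own $D$ layers, as in Algorithm 1 with $r=1$. Then $D$ misroutings hide a value. Combining coding with overlap raises the tolerance to about $SD$.

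**Chaining.** The limit comes from the order in which keys become available.

**Proposition 5.1 (Parallel recall).** *Let $h$ be the square of a prime. Suppose that all keys are visible from the start and all answers are returned at the end. For large tables, a network with $D=2$, $S=5$, and $w=O(hv)$ survives every misrouting of at most $\sqrt h/4$ layers.*

Appendix B gives the proof. With the same budgets and (A3), Theorem 4.2 shows that 20 misroutings break chained recall, however large $h$ is.

**Weight sharing.** Suppose that all layers draw on one pool of experts, a design related to [18]. The token can then retry a failed lookup at the next layer, so a single copy of the tables survives $L-h$ misroutings. Assumption (A2) is therefore essential.

**Sparsity.** Some condition like (A3) is also needed. If $S_0>1$, the non-expert parameters can hold the tables. If $S>m/k$, each layer's piece of a value can be coded across the whole list so that any $k$ experts recover it. In both cases misrouting is harmless.

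## 6 Discussion

**What training can achieve.** Write $s=S/D$ for the capacity of one layer, measured in tables. In the regime of Theorem 4.1, the optimal tolerance is about $s(L/h)^2$ misrouted layers. Doubling the depth at fixed layer size quadruples it, and doubling the number of hops divides it by four. An objective such as DRMoET can move a model toward this limit but cannot pass it. The optimal construction leaves lower-ranked experts ignorant of the key and spends its redundancy on later layers.

**Limitations.** Chained recall is an idealized task with incompressible tables and keys that cannot be read early. Our results do not predict the benchmark losses in [2], and we do not show that gradient training finds Algorithm 1. The constants match only as $S,D\to\infty$, and (A3) asks for more sparsity than the configurations in [2] have. The exact tradeoff at bounded $S$ remains open.

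## Conclusion

We found the asymptotically optimal robustness of sparse MoE networks with separate layers on large-table chained recall. Storage redundancy and depth per hop enter through their product, with constant $1$ under adversarial misrouting and $\kappa(\varepsilon)$ under random misrouting. Exceeding these limits requires a change in resources or architecture.

## A Analysis of Chained Recall

We first analyze Algorithm 1. We then bound what a block of layers can store and combine the blocks into walls.

### A.1 Problem formulation

Let $\tau_j$ be the layer at which hop $j$ ends, with $\tau_0=0$ and $\tau_j=\infty$ if it never ends. Put $n=\lceil h/2\rceil$ and define the blocks
$$I_i=\{2D(i-1)+1,\dots,2Di-1\},\qquad i=1,\dots,n.$$
If the last block extends beyond $L$, pad the network with layers that have no parameters and make no guesses. Hop $j$ *lies inside* $I_i$ if both $\tau_{j-1}+1$ and $\tau_j$ belong to $I_i$.

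Fix the tables and the parameters, and let $A\subseteq I_i$. Start hop $j$ at a layer $t\in I_i$, in a state $\sigma$, with a uniform key. Route the layers of $A$ correctly and misroute the rest of $I_i$ at random. Let $\beta_{ij}(A)$ be the probability that the hop ends within $I_i$, maximized over $t$ and $\sigma$.

For a tolerance $\zeta\ge0$, define
$$\bar\beta_{ij}=\max_{A\subseteq I_i}\beta_{ij}(A),\qquad a_{ij}=\min\Big\{a:\ \operatorname*{avg}_{|A|=a}\beta_{ij}(A)\ge1-\zeta\Big\}.$$
Here $0\le a\le2D-1$, and $a_{ij}=\infty$ if there is no such $a$. Thus $a_{ij}$ is the number of correctly routed layers that block $i$ needs for hop $j$.

We use Han's inequality [15] in the following form. For finite-valued random variables $X_1,\dots,X_W$ and any conditioning variable $Y$, the quantity $\frac1a\operatorname{avg}_{|A|=a}H(X_A\mid Y)$ is nonincreasing in $a\in\{1,\dots,W\}$.

### A.2 The construction as a queue

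**Lemma A.1 (Delay bound).** *Assume (1).*

1. *If $d=P$, Algorithm 1 survives any $(r-1)P$ misrouted layers.*
2. *Let $G$ be geometric on $\{1,2,\dots\}$ with success probability $1-\varepsilon$. If $\theta>0$ and $(\mathbb E e^{\theta G})^d\le e^{\theta P}$, then the failure probability in the random model is at most $he^{-\theta(r-1)P}$.*

*Proof.* Extend the routing pattern beyond $L$, with no errors for part 1 and independently for part 2. Set $T_0=0$ and
$$T_j=\max\{T_{j-1},(j-1)P\}+G_j,$$
where $G_j$ is the number of layers after this maximum needed to see $d$ correctly routed ones. If $T_j\le(j-1+r)P$ for every $j$, induction gives $\tau_j\le T_j$, and the run succeeds.

Unrolling the recursion gives $T_j=\max_{i\le j}\{(i-1)P+G_i+\dots+G_j\}$. Failure therefore implies
$$\sum_{t=i}^{j}(G_t-P)>(r-1)P\quad\text{for some }i\le j. \tag{2}$$
If $d=P$, the sum counts distinct misrouted layers, which proves part 1.

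In the random model, the $G_t$ are independent sums of $d$ independent copies of $G$. For each $i$, the process $\exp(\theta\sum_{t=i}^j(G_t-P))$ is then a nonnegative supermartingale in $j$ with initial value $1$. The maximal inequality bounds the probability of (2) for this $i$ by $e^{-\theta(r-1)P}$. Summing over $i$ proves part 2. ∎

**Lemma A.2 (The optimal tilt).** *Let $q$ maximize $qK(q)$ on $[0,1-\varepsilon]$, and put $\theta=2K(q)$. Then $\mathbb Ee^{\theta G}=e^{\theta/(2q)}$ and $0<2q\le1$.*

*Proof.* The function $qK(q)$ vanishes at both endpoints and is positive between them. Hence $K(q)+qK'(q)=0$ at the maximizer. Direct calculation gives
$$K'(q)=\log\frac q{1-\varepsilon}-\log\frac{1-q}\varepsilon,\qquad K(q)-qK'(q)=\log\frac{1-q}\varepsilon .$$
Thus $\varepsilon e^\theta=1-q$, and
$$\mathbb Ee^{\theta G}=\frac{(1-\varepsilon)e^\theta}{1-\varepsilon e^\theta}=\frac{(1-\varepsilon)(1-q)}{q\varepsilon}=e^{-K'(q)}=e^{\theta/(2q)}.$$
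Since $G\ge1$, this is at least $e^\theta$, so $2q\le1$. ∎

### A.3 What one block can store

**Lemma A.3 (Block capacity).** *Assume (A1)–(A3), and fix an architecture and $0\le\zeta<1-\lambda$. With probability $1-o(1)$ over $F$, every parameter setting and every block $i$ satisfy $a_{ij}\ge1$ for all $j$, and*
$$\sum_{j=1}^h\frac1{a_{ij}}\le\frac{S}{D(1-\zeta-\lambda)},\qquad \sum_{j=1}^h\bar\beta_{ij}\le4S. \tag{3}$$

*Proof.* The number of blocks is fixed, so we treat one block $I$ and drop the index $i$. Entropies are measured in units of $U$ bits.

*Fixing a profile.* Let $\beta_j^-$ be $\bar\beta_j$ rounded down to a multiple of $1/h$. The profile $(a_j,\beta_j^-)_{j\le h}$ ranges over a finite set that does not depend on $N$ or $v$. Call a profile good if all $a_j\ge1$, the first inequality in (3) holds, and $\sum_j\beta_j^-\le2S+1$. A good profile gives the lemma, because $2S+2\le4S$.

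If the lemma fails, some profile that is not good is attainable for a fraction of all $F$ that stays bounded away from zero along a subsequence. For each such $F$, select one parameter setting that attains it. From now on, let $F$ be uniform on this set. The parameters are then functions of $F$, and $H(F)=h-o(1)$. We show that the profile is good.

*Revealing the substitute experts.* Give each expert in $I$ an independent uniform priority in $[0,1]$, independently of $F$. Let a misrouted layer execute the $k$ listed experts of lowest priority. In a run whose starting point does not depend on the priorities, each list depends only on the priorities of earlier layers. This rule therefore produces uniform random subsets.

Call an expert *public* if its priority is at most
$$p=\frac{2(k+\log(2Dm))}m,$$
which is less than $1$ by (A3). A list has fewer than $k$ public experts with probability at most
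$$2^k\,\mathbb E\,2^{-\mathrm{Bin}(m,p)}=2^k(1-p/2)^m\le\frac1{2Dm}.$$
So, except with probability $1/m$, the misrouted layers of such a run through $I$ execute only public experts.

Let $Z$ consist of the priorities, the non-expert bits of $I$, and the bits of its public experts. The priorities are independent of $F$, and given them the rest has expected length at most $(2S_0+2Sp)U$. Hence $H(F\mid Z)\ge h-2S_0-2Sp-o(1)$. Each table has entropy at most $1$, so for every index set $J$ not containing $j$,
$$H(f_j\mid Z,f_J)\ge1-2S_0-2Sp-o(1). \tag{4}$$

*Decoding a table.* Let $X_l$ denote the expert bits of layer $l$, and fix $A\subseteq I$. We describe $f_j$ to a decoder who knows $(X_A,Z)$.

First give a pair $(t,\sigma)$ that attains $\beta_j(A)$. It depends on $F$ and $A$ but not on the priorities. Next, for each key $y$, consider the run from $(t,\sigma)$. If the hop ends within $I$ and its misrouted layers execute only public experts, give the layer at which it ends. The decoder can simulate the run to that layer and read off $f_j(y)$. For every other key, give a flag and the value itself.

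The pair, layer indices, and flags take $w+O(N)=o(U)$ bits. The expected fraction of flagged keys is at most $1-\mathbb E_F\beta_j(A)+1/m$. Therefore
$$H(f_j\mid X_A,Z)\le1-\mathbb E_F\beta_j(A)+1/m+o(1). \tag{5}$$
Since $2S_0+2Sp+1/m\le\lambda$, inequalities (4) and (5) give, for finite $a_j$,
$$\operatorname*{avg}_{|A|=a_j}I(f_j;X_A\mid Z,f_J)\ge1-\zeta-\lambda-o(1). \tag{6}$$
In particular $a_j\ne0$.

*Adding the tables.* Put $\psi_a(J)=\frac1a\operatorname{avg}_{|A|=a}H(X_A\mid Z,f_J)$. Then $\psi_1(\emptyset)\le S/D$, and $\psi_a(J)$ is nonnegative. By Han's inequality it is nonincreasing in $a$. By (6),
$$\psi_{a_j}(J)-\psi_{a_j}(J\cup\{j\})\ge\frac{1-\zeta-\lambda-o(1)}{a_j}.$$
Add the indices with finite $a_j$ to $J$ in increasing order of $a_j$, and telescope. The profile is fixed, so passing to the limit gives the first inequality in (3).

Finally, let $X$ contain all parameters of $I$, so that $H(X)\le2S+2S_0\le2S+1$. Repeat the description for a decoder who knows $X$ and the priorities, and also give a set $A$ that attains $\bar\beta_j$. This decoder knows every expert in $I$, and the priorities are independent of $(F,X)$. Hence $H(f_j\mid X)\le1-\beta_j^-+o(1)$. Now
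$$h-o(1)=H(F)\le H(X)+\sum_jH(f_j\mid X)$$
yields $\sum_j\beta_j^-\le2S+1$. The profile is good, a contradiction. ∎

### A.4 Walls

Call a pair $(i,j)$ a *cell*. For $c=0,\dots,n-1$, *wall* $c$ consists of the cells $(i,c+i)$ with $1\le i\le n$. These are valid cells because $2n-1\le h$. There are $n$ disjoint walls, and each has one cell in every block.

**Lemma A.4 (Crossing).** *In a successful run, every wall contains a cell $(i,j)$ such that hop $j$ lies inside $I_i$.*

*Proof.* Suppose that wall $c$ has no such cell. We show by induction that $\tau_{c+i}\ge2Di$. This is clear for $i=0$. If it holds for $i-1$, then hop $c+i$ starts no earlier than the first layer of $I_i$. It does not lie inside $I_i$, so it cannot end before layer $2Di$.

Each remaining hop takes at least one layer. Since $2n\ge h$,
$$\tau_h\ge2Dn+h-(2n-1)=L+(D-1)(2n-h)+1>L,$$
and the run fails. ∎

**Lemma A.5 (Independent cells).** *Fix the tables, the parameters, and the set $\mathcal A$ of correctly routed layers. Let the keys and the substitute experts be random. The run can be coupled with independent uniform variables $\omega_{ij}\in[0,1]$ so that hop $j$ lies inside $I_i$ only if $\omega_{ij}\le\beta_{ij}(\mathcal A\cap I_i)$.*

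*Proof.* Generate the run one hop at a time. The history before hop $j$ determines its starting layer and state. Its key and all later substitutions are independent of that history. If the hop starts in $I_i$, its conditional probability $\pi$ of ending there is thus at most $\beta_{ij}(\mathcal A\cap I_i)$.

Let it end there exactly when $\omega_{ij}\le\pi$, and sample its remaining details from the corresponding conditional law with fresh randomness. Hops that start outside the blocks use only fresh randomness. Earlier hops do not use $\omega_{ij}$, so the run has the correct distribution. ∎

### A.5 Adversarial misrouting

*Proof of Theorem 4.2.* For part 1, apply Lemma A.3 with $\zeta=0$. For each cell, choose a set $A_{ij}\subseteq I_i$ with $\beta_{ij}(A_{ij})<1$. If $a_{ij}$ is finite, there is such a set of size $a_{ij}-1$. Otherwise take $A_{ij}=I_i$. Since $a(2D-a)\le D^2$, in both cases
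$$|I_i\setminus A_{ij}|\le D^2/a_{ij}.$$
By (3), these numbers sum to at most $SD/(1-\lambda)$ over the cells of any block. There are $n$ blocks and $n$ disjoint walls, so they sum to at most $SD/(1-\lambda)$ along some wall.

Misroute exactly the layers $I_i\setminus A_{ij}$ for the cells of that wall. With positive probability, $\omega_{ij}>\beta_{ij}(A_{ij})$ at all of its cells. Lemmas A.4 and A.5 then show that the run fails. Hence some choice of keys and substitutes causes failure.

For part 2, take $d=P$ and $r=\lceil SP/D\rceil-1$. Then $1\le r<SP/D\le S$, so (1) holds. By Lemma A.1, the network survives $(r-1)P\ge SP^2/D-2P$ misroutings.

In the regime of Theorem 4.1 we have $P=(1-o(1))D$, which gives the last statement. ∎

### A.6 Random misrouting

**Theorem A.6 (Explicit lower bound).** *Assume (A1)–(A3), and put*
$$\Sigma=\frac{\kappa S(D+1)}{1-\lambda}+24S\log(5D).$$
*For every architecture, with probability $1-o(1)$ over $F$, every parameter setting succeeds in the random model with probability at most*
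$$\exp\left(-\frac{h\,e^{-\Sigma}}{6(\Sigma+1)^3}\right).$$

*Proof.* Apply Lemma A.3 with $\zeta=(1-\lambda)/(D+1)\ge1/(4D)$. Let $A_i$ be the random set of correctly routed layers in $I_i$. Use Lemma A.5 with the $\omega_{ij}$ independent of the routing pattern.

Call a cell *heavy* if $\bar\beta_{ij}>1/2$ and *light* otherwise. By (3), a block has at most $8S$ heavy cells. A heavy cell is *closed* if $\omega_{ij}>\beta_{ij}(A_i)$, and a light cell is closed if $\omega_{ij}>\bar\beta_{ij}$. If all cells of some wall are closed, the run fails.

*Closing one cell.* A light cell is closed with probability $1-\bar\beta_{ij}\ge e^{-2\bar\beta_{ij}}$. Assign it cost $2\bar\beta_{ij}$.

Given its size, $A_i$ is uniform. By the definition of $a_{ij}$, a heavy cell is therefore closed with probability at least $\zeta\Pr(|A_i|<a_{ij})$. We claim that, for $a\in\{1,\dots,2D-1\}\cup\{\infty\}$,
$$\Pr(|A_i|<a)\ge\frac{e^{-\kappa D^2/a}}{6D^2}. \tag{7}$$
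The size $|A_i|$ has law $\mathrm{Bin}(2D-1,1-\varepsilon)$. If $a>2D(1-\varepsilon)$, the event includes the mode $\lfloor2D(1-\varepsilon)\rfloor$, so its probability is at least $1/(2D)$.

Otherwise put $q=a/(2D)\le1-\varepsilon$. The standard lower bound on a binomial probability gives
$$\Pr(|A_i|=a-1)=\frac{a}{2D(1-\varepsilon)}\Pr\big(\mathrm{Bin}(2D,1-\varepsilon)=a\big)\ge\frac{e^{-2DK(q)}}{2D(2D+1)}.$$
By the definition of $\kappa$, we have $2DK(q)\le2D\kappa/(4q)=\kappa D^2/a$. This proves (7).

Assign a heavy cell the cost $\kappa D^2/a_{ij}+\log(24D^3)$, which exceeds $1$. Every cell is now closed with probability at least $e^{-\text{cost}}$. By (3), the total cost of a block is at most
$$\frac{\kappa SD}{1-\zeta-\lambda}+8S\log(24D^3)+8S\le\Sigma .$$

*Selecting independent walls.* The average cost of the $n$ walls is at most $\Sigma$. By Markov's inequality, at least $n/(\Sigma+1)$ walls cost at most $\Sigma+1$. Each of these has at most $\Sigma+1$ heavy cells, and each block has at most $8S\le\Sigma$ heavy cells.

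Select among these walls greedily, so that no two selected walls have heavy cells in the same block. Each selection removes at most $(\Sigma+1)^2$ candidates. We obtain at least $n/(\Sigma+1)^3$ walls.

The cells of one wall lie in different blocks, so they close independently. Each selected wall is therefore closed with probability at least $e^{-\Sigma-1}$. Different selected walls depend on disjoint sets of the variables $\omega_{ij}$ and $A_i$, because light cells do not depend on $A_i$. The success probability is thus at most
$$\big(1-e^{-\Sigma-1}\big)^{n/(\Sigma+1)^3}.$$
The claim follows from $n\ge h/2$ and $2e<6$. ∎

*Proof of Theorem 4.1.* In the stated regime $\Sigma=(\kappa+o(1))SD$, so Theorem A.6 gives the lower bound.

For the upper bound, take $q$ and $\theta$ from Lemma A.2, and set
$$P=\lfloor L/(h+S)\rfloor,\qquad d=\lfloor2qP\rfloor,\qquad r=\lceil Sd/D\rceil-1 .$$
Then $P=(1-o(1))D$ and $r=(2q-o(1))S$. Since $d\le D$, we have $r<Sd/D\le S$, so (1) holds. Lemma A.2 gives $(\mathbb Ee^{\theta G})^d\le e^{\theta P}$. By Lemma A.1, the failure probability is at most $he^{-\theta(r-1)P}$, and
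$$\theta(r-1)P=(4qK(q)-o(1))SD=(\kappa-o(1))SD. \qquad ∎$$

## B Parallel Recall

The construction is in the spirit of batch codes [19].

*Proof of Proposition 5.1.* Let $h=p^2$. Index the tables by the $p^2$ non-vertical lines of $\mathbb F_p^2$, and the last $h$ layers by its points. Keys are assigned to experts as in Algorithm 1.

For $j\le h$, layer $j$ stores table $j$ verbatim. The layer at a point stores shares, with threshold $\lceil p/2\rceil$, of the $p$ tables whose lines contain that point. Every layer uses at most $(2+o(1))U$ bits, within the budget $SU/D=2.5U$.

Suppose that at most $b\le p/4$ layers are misrouted. The first $h$ layers answer all but at most $b$ lookups, and the state records which ones were missed. A later layer that lies on exactly one missed line routes to the key of that line's table.

Each missed line has $p$ points. At most $b-1$ of them lie on other missed lines, and at most $b$ are misrouted. This leaves at least $p-2b+1\ge\lceil p/2\rceil$ shares, which determine the missing value. ∎
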